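# An Exponential Hierarchy of Sum-Product-Quotient Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-Product-Quotient Networks (SPQNs) extend Sum-Product Networks with nodes that compute conditional distributions by division. One layer of such nodes is known to give an exponential gain in expressive efficiency. We prove that every further layer gives another. For every fixed $d\ge1$, we construct a distribution over $N$ variables of $n$ bits each that has an SPQN of size $O(Nn)$ with $d+1$ nested quotients. With only $d$ nested quotients, size $2^{\Omega(n)}$ is needed to come within total variation distance $0.99$, whatever the structure, weights and leaves. We also show that networks of Conditional Mixing Operators, of any depth, can be exponentially less efficient than general SPQNs with two nested quotients. The proofs connect nested quotients to number-on-the-forehead communication. Both separations are unconditional, and are superpolynomial once $n=\omega(\log N)$. For $n=O(\log N)$, we show that the second would imply $\mathrm{PSPACE}\not\subseteq\mathrm{L/poly}$.

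## 1 Introduction

Sum-Product Networks (SPNs) (Poon and Domingos, 2011) obtain exact inference from strict constraints on their connectivity, and these constraints keep some simple tractable distributions out of their reach (Martens and Medabalimi, 2014). Sharir and Shashua (2018) relaxed the constraints by adding a quotient node, which divides a distribution by one of its marginals. They proved that the resulting *Sum-Product-Quotient Networks* (SPQNs) can be exponentially smaller than SPNs.

Their work leaves two questions unanswered. First, they proposed the hierarchical composition of conditionals as a source of the model's power, yet in their separation no quotient node lies below another. Second, they build networks from a restricted block, the *Conditional Mixing Operator* (CMO), and ask whether this restriction costs much expressivity. Both questions call for lower bounds on networks that contain quotients, and to our knowledge none was available. The standard method cuts an SPN into a few products of functions on disjoint sets of variables, which is exactly the structure that quotients were introduced to escape.

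In this paper we answer both questions for variables that carry more than logarithmically many bits, such as image patches or real numbers. We show that each layer of quotients contributes just one factor that may depend on all variables but one. A network with $d$ layers therefore resembles a protocol among $d$ players, each of whom sees every input except the one on their own forehead. From this we derive an exponential separation between every two consecutive nesting depths, and between CMO networks and general SPQNs. Our bounds rule out even very coarse approximation.

We recall the model in sec. 2 and describe the structure of nested quotients in sec. 3. The separations are stated in sec. 4. In sec. 5 we relate them to earlier work and discuss their limits. Complete proofs are in app. A.

## 2 Preliminaries

We consider variables $X_1,\ldots,X_N$ with values in $\{0,1\}^n$. Sharir and Shashua (2018) give their definitions for $n=1$ and note that SPNs extend directly to richer variables. Densities are taken relative to the uniform measure, and $\mathbb E$ denotes the uniform average. Thus $\mathrm{TV}(P,Q)=1-\mathbb E\min(P,Q)$. Our separations also hold for variables in $[0,1]$, by reading the $n$ bits as leading binary digits.

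An SPQN is a rooted directed acyclic graph, and $\Psi_v$ is the function computed at its node $v$. A leaf computes an arbitrary density of one variable. An internal node computes a convex combination, a product, or the quotient of a numerator $\operatorname{nu}(v)$ by a denominator $\operatorname{de}(v)$. The *size* is the number of nodes. The *quotient depth* of a node is the largest number of quotient nodes on a path from it to a leaf.

The *scope* $\operatorname{sc}(v)\subseteq[N]$ indexes the variables appearing below $v$. The *effective scope* $\operatorname{eff}(v)$ is the scope for a leaf, the union of the children's effective scopes for a sum or product, and $\operatorname{eff}(\operatorname{nu}(v))\setminus\operatorname{eff}(\operatorname{de}(v))$ for a quotient. We write $\operatorname{cond}(v)=\operatorname{sc}(v)\setminus\operatorname{eff}(v)$. A variable may be given the missing value $*$, which sets all its leaves to $1$.

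**Definition 1** (Sharir and Shashua, 2018). An SPQN is *tractable* if it satisfies the following conditions.

1. *Conditional completeness.* The children of a sum node have equal effective scopes.
2. *Conditional decomposability.* The children of a product node have disjoint effective scopes. The graph on these children with an edge $c\to c'$ whenever $\operatorname{eff}(c)\cap\operatorname{cond}(c')\ne\emptyset$ is acyclic.
3. *Conditional soundness.* At a quotient node $v$, we have $\operatorname{eff}(\operatorname{de}(v))\subseteq\operatorname{eff}(\operatorname{nu}(v))$ and $\operatorname{cond}(\operatorname{de}(v))\subseteq\operatorname{cond}(\operatorname{nu}(v))$. The denominator is strictly positive and equals the average of the numerator over the variables in $\operatorname{eff}(v)$, for all values of the other variables, including $*$.

It is *strongly sound* if setting the variables of $\operatorname{eff}(v)$ to $*$ in the numerator also gives the denominator.

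In a tractable SPQN, every $\Psi_v$ averages to $1$ over the variables in $\operatorname{eff}(v)$, for all values of the others. This is theorem 1 of Sharir and Shashua (2018), whose induction does not use $n=1$. In particular, a node with empty effective scope computes $1$. We require the root to have effective scope $[N]$, so that it computes a density. A node of quotient depth $0$ is an ordinary complete and decomposable SPN, in which setting a variable to $*$ averages over it.

**Definition 2** (Sharir and Shashua, 2018). A *valid CMO* computes
$$\frac{\sum_j w_jA_jB_j}{\sum_j w_jA_j},$$
where each $A_j$ and $B_j$ is a product of leaves and valid CMOs, and the $A_j$ may be empty products. Its internal sums and products are conditionally complete and decomposable, and its denominator is positive. All $B_j$ have the same effective scope, which is disjoint from the scope of every $A_j$. A *CMO network* is an SPQN whose root is a valid CMO.

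## 3 The Structure of Nested Quotients

We say that a function is *blind to $i$* if it does not depend on $x_i$. The factors of a product node may overlap heavily, but acyclicity forces one of them to come last, and all the others are blind to the variables that this last factor generates. We record this for an entire layer of the network.

**Definition 3.** A *chain* is a sequence $u_1,\ldots,u_t$ of leaves and quotient nodes with nonempty effective scopes, such that $\operatorname{sc}(u_j)\cap\operatorname{eff}(u_{j'})=\emptyset$ whenever $j<j'$. Its *value* is $\prod_j\Psi_{u_j}$.

**Lemma 1.** *In a tractable SPQN, every $\Psi_v$ is a convex combination of values of chains. The nodes of each chain belong to the sub-network rooted at $v$, and their effective scopes partition $\operatorname{eff}(v)$.*

If a chain ends in a quotient node, then the denominator of that node shares the blindness of the earlier factors. Only the numerator can see all the variables, so only the numerator needs to be examined further.

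**Theorem 1.** *Let $v$ be a node of quotient depth at most $d$ in a tractable SPQN of size $s$, with $\operatorname{eff}(v)\ne\emptyset$. Then $\Psi_v$ is a sum of at most $s^d$ terms*
$$S\cdot f_1\cdots f_r,\qquad r\le d,$$
*where $S$ is computed by a node of quotient depth $0$, and each $f_a\ge0$ is blind to some element of $\operatorname{sc}(v)$.*

*Proof Sketch.* Group the chains by their last node, collect everything except its numerator into one blind factor, and recurse on the numerator. See app. A.1 for complete proofs of both statements. ∎

Products of blind indicator functions are the *cylinder intersections* of multiparty communication complexity (Babai et al., 1992). Theorem 1 thus lets us apply the tools of that field.

### 3.1 Conditional Mixing Operators

In a CMO, the quotient only determines the weights of a mixture. However elaborately these weights are computed, each variable is eventually drawn from one of the leaves. This gives a restriction that is independent of depth.

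**Proposition 1.** *Let $W$ be a nonempty set of variables of a CMO network of size $s$. The marginal density on $W$ is a sum of at most $s$ terms $h(x_i)f(x)$, where $i\in W$, $h$ is a leaf, and $f\ge0$ is blind to $i$.*

*Proof Sketch.* Sample from the network, and condition on the leaf that emits the last variable of $W$. See app. A.2. ∎

## 4 Analysis of Expressive Efficiency

Our separating distribution enforces $d$ constraints. The $l$-th constraint involves every variable except $X_l$, and cannot be enforced by a few factors that are blind to other variables.

Fix $d\ge1$ and $\varepsilon\in(0,1)$, on which the constants in asymptotic notation may depend. Let $N\ge\max(3,d+1)$ and $m\ge2$. Put $k=d+3$ and $b=16\cdot2^k$, and let $M$ be the least power of two with $M\ge2d/\varepsilon$.

A *word* $\xi$ consists of bits $r_t$ and $y_{t,j,a}$, for $t\in[m]$, $j\in[b]$ and $a\in[k]$, followed by $\log_2M$ further bits. Define $m$ checks by
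$$g_t(\xi)=r_t+\sum_{j=1}^b\prod_{a=1}^k y_{t,j,a}\pmod2 .$$
Let $V(\xi)$ count the checks with $g_t(\xi)=1$. Let $H(\xi)$ indicate that the further bits are all zero. For a uniform word, $V$ is binomial with parameters $m$ and $1/2$, and $H$ is independent of $V$ with mean $1/M$. Define
$$\rho=\mathbb E\,\frac1{1+4^mV},\qquad p=\frac{1-H}{1+4^mV}+2\rho H,\qquad \sigma=\mathbb E\,p=\rho\Big(1+\frac1M\Big).$$
Note that $2^{-m}\le\rho\le2^{-m}+4^{-m}<1/2$. The density $p/\sigma$ is concentrated on words that pass all checks. The small term $2\rho H$ serves only to make our network sound on inputs with missing values.

Each variable $x_i$ consists of $d$ words $x_i^1,\ldots,x_i^d$ and a flag bit $z_i$, so $n=\Theta(m)$. Writing $\xi_l=\bigoplus_{i\ne l}x_i^l$, the separating density is
$$P(x)=\prod_{l=1}^d 2\,\mathbb I[z_l=1]\,\frac{p(\xi_l)}{\sigma}.\tag{1}$$

**Theorem 2.** *If $Q$ is computed by a tractable SPQN over $X_1,\ldots,X_N$ of size $s$ and quotient depth at most $d$, then*
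$$\mathrm{TV}(P,Q)\ge1-\varepsilon-2^{d+7}s^{d+3}e^{-m/8}.$$

*Proof Sketch.* A discrepancy bound shows that a term of theorem 1 barely overlaps $P$ unless it spends a separate factor on each of the $d$ constraints. Moreover, the outermost factor cannot be spent in this way. If $X_l$ alone is generated last, normalization lets us average it out, and the $l$-th constraint must already hold in a network that never sees $X_l$. Hence $d+1$ layers are needed. See app. A.3. ∎

With one more layer, linear size suffices.

**Theorem 3.** *The density $P$ is computed exactly by a strongly sound tractable SPQN of quotient depth $d+1$ with $O(Nm)$ nodes and edges. Each of its leaves is a product distribution over the bits of one variable.*

*Proof Sketch.* The $l$-th layer raises the flag $z_l$ with probability $p(\xi_l)$. The same quotient applies Bayes' rule to the previous flag, turning it from an output into evidence. A last layer does so for $z_d$, and the root sets all $d$ flags to $1$. See app. A.4. ∎

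Taking $\varepsilon=0.005$, any network of quotient depth $d$ within distance $0.99$ of $P$ has size $2^{\Omega(n)}$, against $O(Nn)$ at depth $d+1$. For CMO networks, already the first of these distributions is out of reach.

**Theorem 4.** *Let $d=1$, so that $P$ has an SPQN of quotient depth $2$ and size $O(Nm)$. If $Q$ is computed by a CMO network of size $s$ and any depth, then*
$$\mathrm{TV}(P,Q)\ge1-\varepsilon-65\,s\,e^{-m/8}.$$
*This remains true if the network has additional variables and $Q$ is its marginal on $X_1,\ldots,X_N$.*

*Proof Sketch.* Apply the overlap bound behind theorem 2 to the terms of proposition 1. See app. A.5. ∎

The constant in theorem 3 grows doubly exponentially with $d$. For depths that grow with the input, two variables already exhibit a trade-off that is tight up to a constant in the exponent (see app. A.6 for proof).

**Theorem 5.** *Let $P_=$ be uniform on the pairs $x_1=x_2$ in $\{0,1\}^n$, and let $2\le d\le2n$ be even. A strongly sound tractable SPQN of quotient depth $d$ computes $P_=$ with $O(d\,2^{2n/d})$ nodes, where the constant is absolute. Every tractable SPQN over $X_1,X_2$ of quotient depth at most $d$ and size $s$ is at distance at least $1-s^{d+1}2^{-n/2}$ from $P_=$.*

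Theorems 2 and 4 are superpolynomial as soon as $n=\omega(\log N)$. When $n=O(\log N)$, leaves can be written as tables of polynomial length, and a CMO separation meets a barrier (see app. A.7 for proof).

**Proposition 2.** *Suppose that every language in $\mathrm{PSPACE}$ has polynomial-size branching programs. Consider a tractable SPQN described by $L$ bits, with rational weights and with leaves given as rational tables. Then for every $\delta\in(0,1)$ it is within total variation distance $\delta$ of a CMO network of size $\mathrm{poly}(L,\log(1/\delta))$.*

## 5 Discussion and Related Works

We have shown that the gain found by Sharir and Shashua (2018) for one layer of quotients recurs at every depth, and that restricting SPQNs to CMOs can cost an exponential factor. Our constructions use the freedom they pointed out, of computing a numerator and its denominator by different sub-networks. This freedom also affects sampling. Their sampling procedure draws every variable from a leaf, so its output has the form given in proposition 1. By theorem 3 and the proof of theorem 4, strong soundness alone does not make that procedure correct.

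Earlier lower bounds for SPNs rest on partitions of the variables into disjoint sets, and hence on rank or two-party communication (Martens and Medabalimi, 2014; Bova et al., 2016; Cohen et al., 2016). The use of arbitrary leaves over real or vector-valued variables follows Martens and Medabalimi (2014) and Cohen et al. (2016). Depth hierarchies are known for multilinear circuits (Raz and Yehudayoff, 2009; Chillara et al., 2018), and recent work gives lower bounds for approximation in total variation or KL divergence (Leland and Choi, 2025; Le, 2026). None of these results allows division.

For circuits with division and without subtraction, Fomin et al. (2016) showed that division can be exponentially powerful, and gave an exponential lower bound by a degree argument. Hertrich et al. (2025) extended their spanning tree construction to regular matroids. Hrubeš and Yehudayoff (2021) proved lower bounds for monotone formulas with division. These works concern the exact computation of formal polynomials, and do not address arbitrary leaves or approximation.

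The number-on-the-forehead model is due to Chandra et al. (1983). Our lemma 2 is the discrepancy method of Babai et al. (1992), in the form used by Viola and Wigderson (2008). That conjunctions of easy checks are hard to cover by cylinder intersections was shown by Gavinsky and Sherstov (2010), and the route through parities of many blocks appears in Rao and Yehudayoff (2015), following Sherstov. Imposing a factor through an observed flag is a classical device (Pearl, 1988), and proposition 1 resembles the softmax bottleneck (Yang et al., 2018). What we add is the correspondence between quotient layers and players, and a sound construction that meets it at every depth.

Three directions remain open:

1. **Small alphabets.** We have not settled either question for single-bit variables. By proposition 2, a CMO gap in total variation there would require a major circuit lower bound.
2. **Spare variables.** Unlike theorem 4, theorem 2 does not allow additional variables, since a spare variable could hold one flag for all $d$ constraints. A hierarchy that survives them would need a different distribution.
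3. **Depth within CMO networks.** We do not know whether CMO networks have an exponential depth hierarchy of their own.

## A Deferred Proofs

### A.1 Proof of Lemma 1 and Theorem 1

We prove the lemma by induction from the leaves. A node with empty effective scope computes $1$, the value of the empty chain. Any other leaf or quotient node is a chain by itself. At a sum node, conditional completeness lets us mix the representations of the children.

At a product node, order the children topologically. If $c$ precedes $c'$, then $\operatorname{eff}(c')$ meets neither $\operatorname{eff}(c)$ nor $\operatorname{cond}(c)$. It therefore misses the scope of every node in the sub-network of $c$. Concatenating one chain from each child, in this order, gives a chain. Expanding the product proves the lemma.

We prove the theorem by induction on $d$. For $d=0$, take $S=\Psi_v$. For $d\ge1$, group the chains by their last node $u$. This gives
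$$\Psi_v=\sum_uG_u\Psi_u$$
with at most $s$ summands, where $G_u\ge0$ is blind to every element of the nonempty set $\operatorname{eff}(u)$. If $u$ is a leaf, its summand has the required form.

If $u$ is a quotient node, the inclusions in conditional soundness show that $\operatorname{sc}(\operatorname{de}(u))$ misses $\operatorname{eff}(u)$. Hence $G_u/\Psi_{\operatorname{de}(u)}$ is also blind to every element of $\operatorname{eff}(u)$. The numerator has quotient depth at most $d-1$, nonempty effective scope, and scope contained in $\operatorname{sc}(v)$. Multiplying its at most $s^{d-1}$ terms by this one blind factor completes the induction. ∎

### A.2 Proof of Proposition 1

We describe how to sample the variables in $\operatorname{eff}(v)$ given those in $\operatorname{cond}(v)$. At a leaf, draw from its density. At a valid CMO, the numbers $\pi_j=w_jA_j/\sum_{j'}w_{j'}A_{j'}$ depend only on variables in $\operatorname{cond}(v)$. Choose $j$ with probability $\pi_j$, and sample the factors of $B_j$ recursively in topological order. The conditioning variables of each factor lie in $\operatorname{cond}(v)$ or were drawn by an earlier factor. By induction, the result has density $\sum_j\pi_jB_j=\Psi_v$.

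Started at the root, this process draws every variable exactly once. For a leaf $h$ of a variable $i\in W$, consider the event that the last variable of $W$ to be drawn is drawn from $h$. This event and the other variables of $W$ are determined before that draw, which is then made independently with density $h$. The event therefore contributes $h(x_i)f(x)$ to the marginal, with $f\ge0$ blind to $i$. There are at most $s$ such events, and they partition the sample space. ∎

### A.3 Proof of Theorem 2

For $l\in[d]$, *block $l$* consists of the words $x_i^l$ with $i\ne l$. Let $Z_l=\mathbb I[V(\xi_l)=0]$. For $J\subseteq[m]$, let $\chi_J(\xi)=(-1)^{\sum_{t\in J}g_t(\xi)}$.

**Lemma 2.** *Fix all bits outside block $l$. Let $f_1,\ldots,f_k$ be complex functions bounded by $1$ in absolute value, with $f_a$ blind to some $i_a\ne l$. Averaging over block $l$,*
$$\Big|\mathbb E\,\chi_J(\xi_l)\prod_af_a\Big|\le2^{-16|J|}.$$

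*Proof.* We use the standard cube inequality, which follows from $k$ applications of Cauchy–Schwarz (Babai et al., 1992; Viola and Wigderson, 2008). If $\chi$ is a real function of independent variables $\eta_1,\ldots,\eta_k$, and $f_a$ is bounded by $1$ and does not depend on $\eta_a$, then
$$\Big|\mathbb E\,\chi\prod_af_a\Big|^{2^k}\le\mathbb E_{\eta^0,\eta^1}\prod_{\omega\in\{0,1\}^k}\chi(\eta_1^{\omega_1},\ldots,\eta_k^{\omega_k}),$$
where $\eta^0,\eta^1$ are independent copies of $\eta$.

Add an independent uniform word $\eta_a$ to $x_{i_a}^l$, for each $a$. This leaves the average in the lemma unchanged. For fixed $x$, the shifted $f_a$ does not depend on $\eta_a$, and the sign becomes $\chi_J(\xi_l\oplus\eta_1\oplus\cdots\oplus\eta_k)$.

The product over $\omega$ is $-1$ raised to the $k$-fold difference of $\sum_{t\in J}g_t$ in the directions $\eta_a^0\oplus\eta_a^1$. The linear terms $r_t$ vanish. Each of the $b|J|$ monomials of degree $k$ contributes the permanent of a uniform $k\times k$ matrix over $\mathbb F_2$, which equals its determinant. These matrices are independent, since the monomials use disjoint bits. Each determinant is $1$ with probability $\prod_{i=1}^k(1-2^{-i})\in[1/4,1/2]$.

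The right side of the cube inequality is thus at most $2^{-b|J|}$. Take the $2^k$-th root and average over $x$. ∎

Call a function *$l$-split* if it is a product of at most $k$ nonnegative factors, each blind to some index other than $l$. The factors may be arbitrarily large.

**Lemma 3.** *Let $\varphi$ be $l$-split with $\mathbb E\varphi\le1$. Let $w\ge0$ satisfy $\mathbb Ew\le1$ and not depend on block $l$. Then*
$$\mathbb E\min(\varphi,\,2^mwZ_l)\le2^{k+2}e^{-m/8}.$$

*Proof.* Fix the bits outside block $l$ at values with $w>0$, and let $\mu$ be the uniform measure on the block. Write $\varphi/w=f_1\cdots f_k$ with blind factors, and let $\alpha$ be its mean under $\mu$. For an integer $c$, let
$$L_c=\Big\{\varphi>0,\ \sum_a\lceil\log_2f_a\rceil=c\Big\}.$$
On $L_c$ we have $2^{c-k}\le\varphi/w\le2^c$. Moreover,
$$\mathbb I_{L_c}=\int_0^1e^{-2\pi\mathrm i\theta c}\prod_a\Big(\mathbb I[f_a>0]\,e^{2\pi\mathrm i\theta\lceil\log_2f_a\rceil}\Big)\,d\theta,$$
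where a factor is read as $0$ when $f_a=0$. Lemma 2 therefore gives $|\mathbb E_\mu\,\mathbb I_{L_c}\chi_J(\xi_l)|\le2^{-16|J|}$.

Now $Z_l=2^{-m}\sum_J\chi_J(\xi_l)$. By Hoeffding's inequality, at most an $e^{-m/8}$ fraction of the sets $J$ have $|J|<m/4$. Bounding their terms by $\mu(L_c)$, we get
$$\mathbb E_\mu\,\mathbb I_{L_c}Z_l\le e^{-m/8}\mu(L_c)+2^{-4m}.\tag{2}$$

We divide $\mathbb E_\mu\min(\varphi/w,2^mZ_l)$ into three parts.

- The levels $c<-m$ contribute at most $2^{-m}$.
- The levels $c>2m$ have total measure at most $\alpha2^{k-2m}$ by Markov's inequality, so they contribute at most $\alpha2^{k-m}$.
- By (2), the remaining levels contribute at most $2^k\alpha e^{-m/8}+(3m+1)2^{-3m}$.

The total is at most $(2^{k+1}\alpha+2)e^{-m/8}$. Multiply by $w$ and average over the fixed bits. Since $\mathbb E\,w\alpha\le\mathbb E\varphi\le1$, the lemma follows. ∎

We now prove the theorem. Under $P$, the word $\xi_l$ has density $p/\sigma$, so
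$$\Pr_P[Z_l=1]\ge\frac{(1-1/M)2^{-m}}{\sigma}\ge\frac{1-1/M}{(1+1/M)(1+2^{-m})}\ge1-\frac2M-2^{-m}.\tag{3}$$
Put $P'=P\prod_lZ_l$. Then
$$1-\mathrm{TV}(P,Q)\le\varepsilon+d2^{-m}+\mathbb E\min(Q,P').\tag{4}$$
Let $w_l$ be the product (1) with the factor $p(\xi_l)/\sigma$ removed. It has mean $1$ and does not depend on block $l$. Since $p/\sigma\le2^m$, we have $P'\le2^mw_lZ_l$ for every $l$. We will repeatedly use that $\min(\cdot,y)$ is subadditive on nonnegative arguments.

Call $S\cdot f_1\cdots f_r$ an *$l$-term* if $S$ is computed by a node of quotient depth $0$, $r\le d+1$, and each $f_a\ge0$ is blind to an index other than $l$. An $l$-term is a sum of at most $s$ functions that are $l$-split. To see this, choose $i\ne l$. If $S$ does not involve $x_i$, there is nothing to prove. Otherwise, group its chains by their leaf for $x_i$, obtaining $S=\sum_hh(x_i)S_h$ with $S_h\ge0$ blind to $i$. As $N\ge3$, the factor $h(x_i)$ is blind to an index outside $\{i,l\}$. Each resulting product has at most $d+3=k$ factors.

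Apply lemma 1 to the root, and distinguish two kinds of chains according to their last node $u$.

*Case 1: $\operatorname{eff}(u)$ is none of $\{1\},\ldots,\{d\}$.* Group these chains by $u$ into at most $s$ summands $T=G\Psi_u$, where $G$ is blind to every element of $\operatorname{eff}(u)$. If $u$ is a leaf, then $T$ is a $1$-term.

Otherwise $T=f\Psi_{\operatorname{nu}(u)}$, where $f=G/\Psi_{\operatorname{de}(u)}$ is blind to every element of $\operatorname{eff}(u)$. By theorem 1, the numerator is a sum of at most $s^{d-1}$ terms, each with at most $d-1$ blind factors. In a given term, assign to each such factor one index to which it is blind. Some $l\in[d]$ is not assigned. Since $\operatorname{eff}(u)$ is nonempty and differs from $\{l\}$, the factor $f$ is also blind to an index other than $l$. Multiplying the term by $f$ thus gives an $l$-term.

Altogether, this case yields at most $s^{d+1}$ split functions. Each is bounded by $Q$, and so has mean at most $1$.

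*Case 2: $\operatorname{eff}(u)=\{l\}$ with $l\in[d]$.* These chains have length at least two. Group them by their last two nodes $u',u$ into at most $s^2$ summands $T=G\Psi_{u'}\Psi_u$. Here $G$ is blind to $l$ and to every element of $\operatorname{eff}(u')$, and $l\notin\operatorname{sc}(u')$. The node $u$ averages to $1$ over $x_l$, and $Z_l$ does not depend on $x_l$. Hence
$$\mathbb E\min(T,P')\le\mathbb E\min\big(G\Psi_{u'},\ 2^m(\mathbb E_{x_l}w_l)Z_l\big).$$
Apply theorem 1 to $u'$. All its blind indices lie in $\operatorname{sc}(u')$, and therefore differ from $l$. So $G\Psi_{u'}$ is a sum of at most $s^d$ $l$-terms, and its mean is $\mathbb ET\le1$.

Altogether, this case yields at most $s^{d+3}$ split functions, to which lemma 3 applies with $w=\mathbb E_{x_l}w_l$.

Applying lemma 3 in both cases gives $\mathbb E\min(Q,P')\le2s^{d+3}\cdot2^{d+5}e^{-m/8}$. Substituting into (4) and absorbing $d2^{-m}$ proves the theorem. ∎

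### A.4 Proof of Theorem 3

We first write $p$ as a ratio. For $\Lambda>0$, let
$$U_1=(1-H)+2\rho\Lambda H,\qquad U_0=4^mV(1-H)+(1-2\rho)\Lambda H .$$
Both are nonnegative, their sum is positive, and $p=U_1/(U_0+U_1)$. As $\Lambda$ ranges from $0$ to $\infty$, the ratio $\mathbb EU_1/\mathbb E(U_0+U_1)$ moves continuously from $1/(1+4^mm/2)<\rho$ to $2\rho$. Since $\rho<\sigma<2\rho$, we may fix $\Lambda$ so that this ratio equals $\sigma$. Write $\sigma_1=\sigma$ and $\sigma_0=1-\sigma$.

For $\beta\in\{0,1\}$, the function $U_\beta$ is a nonnegative combination of $O(m)$ indicators. Each prescribes the last $\log_2M$ bits of the word and the bits of at most one check, which is a constant number of bits. As a function of $\xi_l$, such an indicator has an SPN of size $O(N)$, which passes through the variables $i\ne l$ while keeping the running XOR of these bits. We obtain SPNs of size $O(Nm)$ and scope $[N]\setminus\{l\}$ that compute
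$$R_{l,\beta}=U_\beta(\xi_l)/\mathbb EU_\beta .$$
Their leaves for $x_i$ are uniform on subcubes that fix some bits of $x_i^l$.

Let $e_{l,\beta}=2\,\mathbb I[z_l=\beta]$, read as $1$ when $x_l=*$. Define
$$\nu_l=\sum_\beta\sigma_\beta e_{l,\beta},\qquad F_l=\frac{\sum_\beta\sigma_\beta e_{l,\beta}R_{l,\beta}}{\sum_\beta\sigma_\beta R_{l,\beta}},\qquad\Phi_l=\frac{F_l}{\nu_l}.$$
By the choice of $\Lambda$, on complete inputs $F_l=e_{l,1}p(\xi_l)+e_{l,0}(1-p(\xi_l))$. Randomizing any one word of block $l$ makes $\xi_l$ uniform. This gives two facts.

**(a)** If any variable is $*$, then $\Phi_l=1$. Indeed, if $x_l=*$ then $F_l=\nu_l=1$. If another variable is $*$, then $R_{l,0}=R_{l,1}=1$, so $F_l=\nu_l$.

**(b)** For $i\ne l$, the average of $\Phi_l$ over the word $x_i^l$ is $1$. On complete inputs this follows from $\mathbb Ep=\sigma$, and otherwise from (a).

Put $\nu_0=1$ and $\Gamma_l=\nu_l\prod_{j\le l}\Phi_j$. For $l=1,\ldots,d$ we construct nodes $K_l[\phi]$, of quotient depth $l$ and effective scope $\{l\}$, that compute $\phi\,\Gamma_l$ on all inputs. For $l<d$, the parameter $\phi$ ranges over the leaves for $x_l$ in $R_{l+1,0}$ and $R_{l+1,1}$, which depend only on $x_l^{l+1}$. For $l=d$, it is the uniform leaf $1$.

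Obtain $R'_{l,\beta}$ from $R_{l,\beta}$ by replacing each leaf $\psi$ of $x_{l-1}$ with $K_{l-1}[\psi]$. Obtain $R''_{l,\beta}$ by replacing it with the leaf $\psi\nu_{l-1}$ instead. For $l=1$, replace nothing. An SPN is linear in the leaves of any one variable, so
$$R'_{l,\beta}=R_{l,\beta}\Gamma_{l-1},\qquad R''_{l,\beta}=R_{l,\beta}\,\nu_{l-1}.$$
Treating each $\phi e_{l,\beta}$ as a single leaf, define
$$K_l[\phi]=\frac{\sum_\beta\sigma_\beta\,(\phi e_{l,\beta})\,R'_{l,\beta}}{\sum_\beta\sigma_\beta R''_{l,\beta}}.$$
This node computes $\phi F_l\prod_{j<l}\Phi_j=\phi\,\Gamma_l$.

The replacements preserve effective scopes, so all sums are conditionally complete. In every product the effective scopes are disjoint, and at most one child has a nonempty conditioning scope. Hence all products are conditionally decomposable.

For soundness, the numerator has effective scope $[N]$, the denominator has effective scope $[N]\setminus\{l\}$, and both conditioning scopes are empty. The denominator is positive. In the $\beta$-th summand of the numerator, the factors that depend on $x_l$ are $\phi$, $e_{l,\beta}$ and $\Phi_1,\ldots,\Phi_{l-1}$. They use disjoint bits of $x_l$, and each averages to $1$, by (b) in the case of the $\Phi_j$. By (a), each also becomes $1$ when $x_l=*$. Both operations thus turn the numerator into the denominator, which proves strong soundness.

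Finally, multiply $K_d[1]$ by uniform leaves for the other variables. Divide by a product of leaves for all variables except $x_{d+1}$, using $\nu_d$ for $x_d$ and uniform leaves otherwise. By (a) and (b), this quotient is strongly sound. It has effective scope $\{d+1\}$ and computes $\prod_{l\le d}\Phi_l$.

The root multiplies this node by the leaves $e_{l,1}$ for $l\le d$, and by uniform leaves for the variables $i>d+1$. Since $\Phi_l=p(\xi_l)/\sigma$ when $z_l=1$, the root computes (1).

The networks $R'_{l,\beta}$ and $R''_{l,\beta}$ are shared among all $\phi$, and each $\phi$ adds $O(1)$ nodes and edges. The total is $O(Nm)$, and the quotient depth is $d+1$. Every leaf used is a product distribution over bits. ∎

### A.5 Proof of Theorem 4

Marginalization cannot increase total variation distance, so we compare the marginals on $W=\{2,\ldots,N\}$. That of $P$ is $p(\xi_1)/\sigma\le2^m$. By proposition 1, that of $Q$ is a sum of at most $s$ terms $h(x_i)f(x)$, with $i\ne1$ and $f$ blind to $i$. Since $N\ge3$, each term is $1$-split, and each has mean at most $1$. Inequality (3) and lemma 3, with $w=1$ and $k=4$, give
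$$1-\mathrm{TV}(P,Q)\le\varepsilon+2^{-m}+64\,s\,e^{-m/8}\le\varepsilon+65\,s\,e^{-m/8}.\qquad∎$$

### A.6 Proof of Theorem 5

With two variables, every blind factor is univariate, and every node of quotient depth $0$ is a sum of at most $s$ products of univariate functions. By theorem 1, the network computes a sum of at most $s^{d+1}$ nonnegative terms $f(x_1)h(x_2)$ with $\mathbb Ef\cdot\mathbb Eh\le1$. As $P_==2^n\,\mathbb I[x_1=x_2]$, Cauchy–Schwarz gives
$$\mathbb E\min(fh,P_=)\le\mathbb E\sqrt{fhP_=}=2^{-n/2}\,\mathbb E_x\sqrt{f(x)h(x)}\le2^{-n/2}.$$
Summing over the terms proves the lower bound.

For the upper bound, divide the bit positions into $d/2$ groups of size at most $\lceil2n/d\rceil$. Let $D_j$ be the uniform density on pairs that agree on the first $j$ groups. We build a node for $D_j$ that equals $1$ whenever either variable is $*$. For $D_0$, use a product of uniform leaves.

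Given $D_j$, divide it by the uniform leaf of $x_2$. For each value $a$ of group $j+1$, let $\phi_a$ be the uniform density on strings with that value. Multiply the quotient by $\phi_a(x_2)$, divide by the uniform leaf of $x_1$, and multiply by $\phi_a(x_1)$. The uniform mixture over $a$ computes $D_{j+1}$, and again equals $1$ if either variable is $*$.

In both divisions, the numerator becomes $1$ when the quotient's effective variable is averaged out or set to $*$. So both are strongly sound. Each group costs two layers of quotients and $O(2^{2n/d})$ nodes. ∎

### A.7 Proof of Proposition 2

Order the $Nn$ bits variable by variable, and let $t$ be a precision parameter. The network has no subtraction, so each binary operation at most doubles the error in the logarithm of a nonzero value, apart from rounding. Floating-point numbers of $\mathrm{poly}(L,t)$ bits therefore evaluate it to relative error $2^{-t}$, with zeros computed exactly.

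By summing over completions, we can compute in polynomial space a $t$-digit binary fraction within $O(2^{-t})$ of the probability that a given bit is $1$, conditioned on the preceding bits. On prefixes of probability zero we output $0$. By hypothesis, each digit has a branching program of size $\mathrm{poly}(L,t)$. Drawing the bits with these probabilities incurs total variation error $O(Nn2^{-t})$, which is at most $\delta/2$ for some $t=O(\log(2Nn/\delta))$.

Fix a variable $x_i$. For each string $\pi$ of at most $n$ bits, we build a node $v_\pi$ that generates $x_i$ in this way, given the earlier variables and given that $x_i$ begins with $\pi$. If $|\pi|=n$, it is a point-mass leaf.

Otherwise, hard-wire $\pi$ into the $t$ programs for the next bit. Identify their accepting sinks with $v_{\pi1}$ and their rejecting sinks with $v_{\pi0}$. Replace each state that tests a bit of an earlier variable $x_j$, and has successors $u_0,u_1$, by the valid CMO
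$$\frac{\frac12A_0\Psi_{u_0}+\frac12A_1\Psi_{u_1}}{\frac12A_0+\frac12A_1},$$
where the leaf $A_\beta$ is uniform on the values of $x_j$ whose tested bit is $\beta$. Let $v_\pi$ mix the $t$ start states with weights $2^{-1},\ldots,2^{-t}$, giving the remaining weight to $v_{\pi0}$.

The product over $i$ of the nodes for the empty string is conditionally decomposable and computes the approximating distribution. Since leaves are tables, $2^n\le L$, and the size is $\mathrm{poly}(L,t)$. If strictly positive leaves are required, a sufficiently small perturbation of the leaves changes the distribution by at most $\delta/2$, because all denominators are positive. ∎
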